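# How many failures does a max bandit policy need? A sharp threshold at $e$ for the probability of improvement and other oracle quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kikkawa and Ohno evaluate max bandit policies by their failures, the rounds in which the pulled arm does not maximize an oracle quantity such as the probability of improvement (PI). We determine how quickly a policy with few failures can find large rewards. If the best arm for a target value reaches it with probability $p^*$, a player who is told the target needs $1/p^*$ pulls on average. We give the policy the reward distributions but not the target, and allow it $F/p^*$ expected failures before each target is reached. For PI and $K$ Gaussian arms, the optimal worst-case expected time is
$$\Theta\big(1+K(1-F/e)_+^{3/2}\big)/p^*,$$
uniformly in $K$ and $F$. With no failures the factor is exactly $K$, which uniformly random pulling also guarantees. It remains linear in $K$ for every $F<e$, and it is at most $e$ at $F=e$. On two-point arms, the lower bound holds for every strictly monotone oracle quantity, however it depends on the history. We also show that the PIUCB algorithm incurs the factor $K$, and we give a policy that learns the Gaussian parameters and achieves $e+o(1)$ for rare targets.

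## 1. Introduction

The max bandit problem (Cicirello and Smith, 2005) models searches, such as materials discovery, in which only the best outcome matters. Its best arm depends on the record so far and on the length of the search, so a benchmark is hard to choose (Nishihara et al., 2016). Kikkawa and Ohno (2024b) proposed a general solution. They assign each arm an oracle quantity, such as its PI or its expected improvement (EI), and count the pulls that do not maximize it. They then give conditions under which upper confidence bound (UCB) policies make $\Theta(\ln t)$ such failures.

This criterion measures how closely a policy imitates an oracle. It leaves open what the imitation achieves. Even a perfect learner can only reduce the failures to zero, so the answer limits every further improvement within the framework.

We answer the question for the time needed to reach a target reward, taken over all targets at once. The difficulty comes from a ladder of arms, each slightly less likely to succeed than the previous one but more valuable. The oracle climbs this ladder one rung at a time. A fast policy must skip rungs, and every attempt to skip is a failure. We find how many failures are necessary, and how much time is lost when fewer are allowed.

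Sections 2 and 3 describe earlier work and our contributions. Section 4 gives the definitions. Section 5 states the theorem and its two supporting propositions, which Section 6 proves. Section 7 applies the results to existing algorithms and constructs better ones, and Section 8 concludes.

## 2. Related Work

Most guarantees for the max bandit problem compare a policy with the best single arm under assumptions on the tails (Carpentier and Valko, 2014; Bhatt et al., 2021; Baudry et al., 2022). David and Shimkin (2016) bound the number of pulls needed to approach the largest possible reward. Streeter and Smith (2006) rank arms by their chance of exceeding a rising threshold.

The closest bandit result is due to Nishihara et al. (2016). They compare policies by a ratio of times, and prove that every policy can be $K$ times slower than the best single arm when the distributions are arbitrary and unknown. They also define a greedy EI oracle. Kikkawa and Ohno (2024a,b) built MaxSearch on EI and PIUCB on PI, and analyzed both by counting failures. We know of no earlier trade-off between failures and search time.

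Our time criterion is the fixed-target running time used in black-box optimization (Buzdalov et al., 2022). The constant $e$ comes from online bidding, in which a player pays increasing bids until one reaches an unknown value in $\{1,\dots,n\}$. As $n\to\infty$, the optimal ratio of payment to value tends to $4$ for deterministic players and to $e$ for randomized players (Chrobak et al., 2008). We borrow the randomly shifted geometric sequence from this literature, where it goes back to Beck and Newman (1970). In the related problem of searching on rays, a bounded range saves an amount inversely proportional to the square of its logarithmic length (López-Ortiz and Schuierer, 2001). A saving of the same kind underlies our exponent $3/2$.

## 3. Contributions

- We determine the optimal trade-off between PI failures and search time on Gaussian arms, up to absolute constants. The threshold $e$, the exponent $3/2$, and the zero-failure value $K$ are exact.
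- We prove the same lower bound, on two-point arms, for every strictly monotone oracle quantity.
- We show that PIUCB itself incurs the factor $K$. For EI, the factor is infinite below the threshold once $K$ is large enough.
- We give a learning policy that attains the factor $e+o(1)$, and a rounded oracle quantity for which few failures do imply a fast search.

## 4. Preliminaries

**Definition 1 (max bandit game).** An instance has $K\ge2$ arms. Each pull of arm $k$ returns an independent copy of a real random variable $X_k$, with law $f_k$ and survival function $S_k(r):=\mathbb P[X_k>r]$. A policy, possibly randomized, chooses the arm $k(t)$ from the history $\mathcal R_{t-1}$ of arms and rewards. The record $r_t^{\max}$ is the maximum of the first $t$ rewards and the best value known before the search, which we normalize to $r_0^{\max}=0$. We assume $S_k(0)>0$ for some $k$.

**Definition 2 (failures).** Given oracle quantities $z_{k,t}$, round $t$ is a failure if $z_{k(t),t}<\max_kz_{k,t}$. The number of failures in the first $t$ rounds is $N(t)$. PI is the quantity $S_k(r_{t-1}^{\max})$, and EI is $\int_{r_{t-1}^{\max}}^\infty S_k(u)\,du$.

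**Definition 3 (slowdown and failure ratio).** A target is a number $x>0$ with $p^*(x):=\max_k\mathbb P[X_k\ge x]>0$. Let $\tau_x:=\min\{t:r_t^{\max}\ge x\}$. The slowdown and the failure ratio of a policy are, respectively,
$$\sup_xp^*(x)\,\mathbb E[\tau_x]\qquad\text{and}\qquad\sup_xp^*(x)\,\mathbb E[N(\tau_x)].$$
Fix an oracle quantity and a class of $K$-armed instances. For each instance, take the infimum of the slowdown over policies with failure ratio at most $F$. The supremum of this value over the class is denoted $\rho_K(F)$.

**Remark.** Every policy has $\mathbb E[\tau_x]\ge1/p^*(x)$, and pulling the best arm for $x$ gives equality. Uniformly random pulling has slowdown at most $K$. The failure ratio never exceeds the slowdown. The policy in Definition 3 may depend on the instance, so lower bounds on $\rho_K(F)$ apply to all learning policies too.

**Definition 4 (strict monotonicity).** The two-point law $(v,p)$ gives $v>0$ with probability $p\in(0,1)$, and $0$ otherwise. An oracle quantity is strictly monotone if it has the form $z_{k,t}=z(f_k,\mathcal R_{t-1})$, and $z((v,p),\mathcal R)$ is real and strictly increasing in $p$ whenever $v$ exceeds the record of $\mathcal R$.

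**Remark.** This class contains the mean, the higher raw moments, the expected maximum of $T$ draws, EI, and PI. We require no continuity and put no condition on the dependence on $v$.

**Definition 5 (ordered instance).** An instance is ordered if $[0,\infty)$ can be split into at most $K$ intervals, on each of which a single arm maximizes $S_k(r)$ throughout. Ties with other arms are allowed.

**Remark.** Gaussian instances are ordered, because maximizing PI means minimizing the linear functions $(r-\mu_k)/\sigma_k$. Two-point instances are ordered, because a PI-optimal arm remains optimal until the record reaches its value.

We write $\bar\Phi$ for the standard normal survival function. For $q\in(0,1]$, put $Q_k(q):=\sup\{x:\mathbb P[X_k\ge x]\ge q\}$ and $Q(q):=\max_kQ_k(q)$. Then
$$\mathbb P[X_k\ge x]\ge q\iff x\le Q_k(q),\qquad\text{and}\qquad r\ge Q_k(q)\implies S_k(r)\le q.\tag{1}$$

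## 5. Key Claims

**Theorem 1 (failures versus search time).** Let $F\ge0$ and $\Delta:=\max\{1-F/e,0\}$. For PI, the following bounds hold on the class of Gaussian instances and on the class of two-point instances.

(a) $\max\{1,\,K\Delta^{3/2}/60\}\le\rho_K(F)\le4+250K\Delta^{3/2}$.

(b) $K-(K-1)F\le\rho_K(F)\le K$. In particular, $\rho_K(0)=K$.

(c) If $F\ge e$, then $e(1-30K^{-2/3})\le\rho_K(F)\le e$.

On two-point instances, all three lower bounds hold for every strictly monotone oracle quantity.

**Remark.** The lower bounds persist on instances in which $\max_kS_k(0)$ is as small as we please. They therefore concern arbitrarily long searches, with a failure allowance $F/p^*$ that is linear in the optimal search time.

The upper bounds use Algorithm 1. If it completes all its stages, every target has been reached and it may continue arbitrarily.

> **Algorithm 1: Staged search**
>
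> **Input:** depths $0\le y_1<y_2<\cdots\to\infty$, each marked *jump* or *climb*.
>
> For $j=1,2,\dots$, repeat the following while the record is below $Q(e^{-y_j})$.
>
> - If stage $j$ is a jump, pull an arm maximizing $Q_k(e^{-y_j})$.
> - If stage $j$ is a climb, pull a PI-optimal arm. On an ordered instance, use the arm given by Definition 5.

The theorem follows from two propositions.

**Proposition 2 (upper bounds).**

(i) On every instance, a policy with no PI failures has slowdown at most $K$.

(ii) On every instance, some policy has slowdown at most $e$.

(iii) Let $0<\Delta\le1/9$. On every ordered instance, some policy has PI failure ratio at most $e(1-\Delta)$ and slowdown at most $4+250K\Delta^{3/2}$.

**Proposition 3 (lower bounds).** Consider PI on Gaussian instances, or any strictly monotone oracle quantity on two-point instances. Fix $p\in(0,1/2]$ and restrict the class to instances with $\max_kS_k(0)\le p$. Then
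$$\rho_K(F)\ge\max\{K-(K-1)F,\ K\Delta^{3/2}/60\}.$$

## 6. Proofs

### 6.1 Proof for Proposition 2

We add up waiting times over successive levels, as in the fitness-level method (Wegener, 2002).

**Lemma 4.** Suppose $p^*(x)\ge q>0$. Under any policy and from any record, the expected number of PI-optimal pulls of a given arm until the record reaches $x$ is at most $1/q$.

*Proof.* Let $I_k:=\{r:S_k(r)\ge q\}$. At a record $r<x$ we have $\max_kS_k(r)\ge q$, so arm $k$ is PI-optimal only if $r\in I_k$. If $I_k$ is nonempty, it is a left half-line, and $\mathbb P[X_k\notin I_k]=\inf_{r\in I_k}S_k(r)\ge q$. Thus each pull of arm $k$ moves the record out of $I_k$ permanently with probability at least $q$. ∎

Summing over the arms proves (i).

By (1), a jump to depth $y$ lasts at most $e^y$ rounds in expectation. Also by (1), a target with $p^*(x)=e^{-y}$ has been reached once a stage of depth at least $y$ is complete. Let $U$ be uniform on $[0,1)$, and use jumps to the depths $j+U$ for $j\ge0$. Then
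$$\mathbb E[\tau_x]\le\mathbb E\sum_{j\ge0:\ j+U<y+1}e^{j+U}=\int_0^{y+1}e^u\,du\le e^{y+1}.\tag{2}$$
This proves (ii).

For (iii) we save failures in two ways. Where the PI-optimal arm changes rarely, we occasionally climb. Where it changes often, we gradually shorten the jumps. Put
$$b:=-\ln(1-\Delta)\le\tfrac98\Delta\le\tfrac18,\qquad\ell:=(8b)^{-1/2}\ge1.$$

*Cost of a climb.* Call $-\ln\max_kS_k(r)$ the depth of the record $r$. It is nondecreasing in $r$. For each interval of Definition 5 except the last, call the supremum of the depth on that interval a breakpoint. There are fewer than $K$ breakpoints, counted with multiplicity.

By (1), during a stage from depth $y'$ to depth $y''$, the depth of the record lies in $[y',y'']$. This also holds for the first stage if we take any $y'<0$. If $[y',y'']$ contains $m$ breakpoints, only $m+1$ arms can be used in the climb. By Lemma 4, the climb lasts at most $(m+1)e^{y''}$ rounds in expectation.

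Let $H$ be the set of $y\in\mathbb R$ for which $[y-3,y+3]$ contains more than $6K/\ell$ breakpoints. The integral of this count over $y$ is at most $6K$, so the Lebesgue measure of $H$ satisfies $|H|\le\ell$.

*Choice of depths.* Define $\Gamma(y):=4b\,|H\cap[y,\infty)|$. This function is nonincreasing and $4b$-Lipschitz, and $0\le\Gamma\le4b\ell\le1/2$. Define $G$ and $D$ on $\mathbb R$ by
$$G'(s)=1+\Gamma(G(s)),\qquad G(0)=0,\qquad D(s):=G(s)+\ln G'(s).$$
The map $y\mapsto y+\ln(1+\Gamma(y))$ has slopes between $1/2$ and $1$. Hence $D$ is an increasing bijection of $\mathbb R$ and is $3/2$-Lipschitz. Moreover, $0\le D-G\le1/2$. Since $e^D=(e^G)'$,
$$\mathbb E\sum_{j\in\mathbb Z:\ j+U<s}e^{D(j+U)}=e^{G(s)}.\tag{3}$$

With $g:=\Gamma(G(s))$, we have
$$G(s+1)-D(s)=1+g-\ln(1+g)-\int_s^{s+1}\big[g-\Gamma(G(u))\big]\,du.$$
Here $g-\ln(1+g)\le g^2/2\le8b^2\ell^2=b$, and the integrand is nonnegative. If $[G(s),G(s+1)]\subset H$, the integrand is at least $4b(u-s)$, so the integral is at least $2b$. Therefore
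$$G(s+1)-D(s)\le\begin{cases}1+b&\text{always},\\1-b&\text{if }[G(s),G(s+1)]\subset H.\end{cases}\tag{4}$$

*The policy.* Use the nonnegative depths among $D(j+U)$, $j\in\mathbb Z$. Call stage $j$ light if $[D(j-1+U),D(j+U)]$ contains at most $6K/\ell$ breakpoints. At the start, toss one independent coin that shows heads with probability $4b$. On heads, the light stages are climbs and the others are jumps. On tails, all stages are jumps.

Fix a target, and write $p^*(x)=e^{-y}$ and $y=D(s)$. Only the stages with $j+U<s+1$ are needed to reach it.

*Time.* Given $U$, stage $j$ has expected duration at most $(1+24bK/\ell)e^{D(j+U)}$. We have $24b/\ell=3(8b)^{3/2}\le81\Delta^{3/2}$. By (3) and (4),
$$p^*(x)\mathbb E[\tau_x]\le e^{9/8}(1+81K\Delta^{3/2})\le4+250K\Delta^{3/2}.$$

*Failures.* Only jumps cause failures. If $[G(s),G(s+1)]\subset H$, then (3) and (4) give $p^*(x)\mathbb E[N(\tau_x)]\le e^{1-b}$.

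Otherwise, some point of $[y-1/2,y+3/2]$ lies outside $H$. Then $[y-3/2,y+3/2]$ contains at most $6K/\ell$ breakpoints. The last stage needed, which has $j+U\in[s,s+1)$, lies within this interval and is therefore light. On heads, the expected number of failures is thus at most $e^{G(s)}\le e^y$. Consequently,
$$p^*(x)\mathbb E[N(\tau_x)]\le(1-4b)e^{1+b}+4b\le(1-2b)e^{1+b}\le e^{1-b}.$$
Since $e^{1-b}=e(1-\Delta)$, this proves (iii). ∎

### 6.2 Proof for Proposition 3

Fix $h>0$ and $0<\eta<1-e^{-h}$. Put $p_l:=pe^{-hl}$ and $n:=\lfloor1/(\eta p_K)\rfloor$. Given $0=x_0<x_1<\dots<x_K$, the level of a record $r$ is the largest $i$ with $x_i\le r$. A *skip* is a pull of an arm $l\ge i+2$ at level $i$. We call an instance a *ladder* if it has the following two properties.

- **(L1)** For every $l$, $S_l(0)=p_l$ and $\mathbb P[X_l\ge x_l]\ge(1-\eta)p_l$. For $l<K$, also $\mathbb P[X_l\ge x_{l+1}]\le\eta p_K$.
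- **(L2)** Every skip in the first $n$ rounds is a failure.

**Lemma 5.** Ladders exist in both settings of Proposition 3.

*Proof.* *Gaussian arms.* Define $\zeta_l$ by $\bar\Phi(\zeta_l)=p_l$. With $Z$ standard normal and $B>1$, let $X_l$ have the law of $B^{2l}(Z-\zeta_l)$, and put $x_l:=B^{2l-1}$ for $l\ge1$. The last two probabilities in (L1) are $\bar\Phi(\zeta_l+1/B)$ and $\bar\Phi(\zeta_l+B)$, so (L1) holds for large $B$. At a record $r$ of level $i$ and for $l\ge i+2$,
$$S_{i+1}(r)\ge(1-\eta)p_{i+1}>p_{i+2}\ge S_l(r).$$
This gives (L2).

*Two-point arms.* Arm $l$ will be $(x_l,p_l)$, so (L1) is automatic. We choose the values inductively, starting with $V_0:=(0,1)$. Suppose that $x_1,\dots,x_i$ and an uncountable set $V_i\subset(x_i,1)$ have been chosen.

There are finitely many histories $\mathcal R$ of length less than $n$ with rewards in $\{x_0,\dots,x_i\}$. For each of them and each $v\in V_i$, strict monotonicity gives a rational $c(v,\mathcal R)$ with
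$$z((v,p_{i+2}),\mathcal R)<c(v,\mathcal R)<z((v,p_{i+1}),\mathcal R).$$
Only countably many vectors $(c(v,\mathcal R))_{\mathcal R}$ are possible. Hence one vector $(c(\mathcal R))_{\mathcal R}$ is shared by all $v$ in an uncountable set $V'\subset V_i$.

Choose $x_{i+1}\in V'$ so that $V_{i+1}:=V'\cap(x_{i+1},1)$ is uncountable. Such a point exists, since otherwise a sequence in $V'$ tending to $\inf V'$ would show that $V'$ is countable. All later values lie in $V'$. Thus, for $l\ge i+2$,
$$z((x_l,p_l),\mathcal R)\le z((x_l,p_{i+2}),\mathcal R)<c(\mathcal R)<z((x_{i+1},p_{i+1}),\mathcal R),$$
which is (L2). ∎

**Remark.** The use of separating rationals is adapted from Debreu's (1954) proof that a lexicographic order has no real-valued representation.

Consider any policy on a ladder, and abbreviate $\tau_m:=\tau_{x_m}$. For $0\le i<l\le K$, let $a_{il}$ be $p_l$ times the expected number of pulls of arm $l$ at level $i$ in the first $n$ rounds.

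A pull of arm $l$ reaches $x_m$ with probability at most $p_l$ if $l\ge m$, and at most $\eta p_K$ if $l<m$. Hence
$$\mathbb P[\tau_m\le n]\le\sum_{i<m\le l}a_{il}+\eta p_K\mathbb E[\tau_K].$$
Markov's inequality gives $\mathbb P[\tau_m>n]\le\eta p_K\mathbb E[\tau_K]$. Therefore
$$\sum_{i<m\le l}a_{il}\ge1-2\eta p_K\mathbb E[\tau_K]\qquad(1\le m\le K).\tag{5}$$

Let $N^{\rm skip}$ be the number of skips in the first $n$ rounds. When we sum (5) over $m$, the term $a_{il}$ appears $l-i$ times. This is once if $l=i+1$, and at most $K$ times otherwise. Since $p_l\le e^{hK}p_K$,
$$K\big(1-2\eta p_K\mathbb E[\tau_K]\big)\le e^{hK}p_K\big(\mathbb E[\tau_K]+(K-1)\mathbb E[N^{\rm skip}]\big).\tag{6}$$

Now suppose $\rho_K(F)<R<\infty$. Every ladder then admits a policy with slowdown at most $R$ and failure ratio at most $F$. By (L1),
$$p_m\mathbb E[\tau_m]\le\frac R{1-\eta},\qquad p_m\mathbb E[N(\tau_m)]\le\frac F{1-\eta}.\tag{7}$$
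By (L2), $N^{\rm skip}\le N(\tau_K)$. Insert (7) into (6), let $\eta\to0$, and then let $h\to0$. We obtain $K\le R+(K-1)F$, which is the first bound.

The second bound uses all the targets together.

**Lemma 6.** Let $0<\omega\le1$ and $h=\pi/(\omega K)\le1$. Let $\gamma\ge0$, and suppose that numbers $a_{il}\ge0$ satisfy, for every $m\in\{1,\dots,K\}$,
$$\sum_{i<m\le l}a_{il}\ge\gamma,\qquad\sum_{i<m}a_{i,i+1}e^{h(i+1-m)}\le R',\qquad\sum_{i<m}\sum_{l\ge i+2}a_{il}e^{h(l-m)}\le F'.$$
Then $F'/e+2hR'\ge\gamma(1-h-6\omega^2)$.

*Proof.* Put $W(y):=\sin^2(\omega y)$ and $A(y):=W(y)+2\omega^2$. We have $|W'|\le2\omega\sqrt W$ and $|W''|\le2\omega^2$. We first show that
$$\int_y^{y+d}W(u-\tfrac12)\,du\le\begin{cases}A(y)e^{d-1}&\text{for }d\ge0,\\2dA(y)&\text{for }0\le d\le1.\end{cases}\tag{8}$$
The second bound holds because $\sqrt W$ is $\omega$-Lipschitz and $(\sqrt W+\omega/2)^2\le2A$.

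For the first bound, Taylor's theorem at $y$ shows that the integral is at most
$$dW(y)+\omega\sqrt{W(y)}\,d\,|d-1|+\omega^2\Big(\frac{d^3}3-\frac{d^2}2+\frac d4\Big).$$
The middle term is at most $W(y)(d-1)^2/e+e\omega^2d^2/4$. Since $e/4-1/2<1/5$, the integral is at most
$$W(y)\Big(d+\frac{(d-1)^2}e\Big)+\omega^2\Big(\frac{d^3}3+\frac{d^2}5+\frac d4\Big).$$
The first bracket is at most $e^{d-1}$, because $(e^u-1-u)/u^2$ is increasing and equals $1/e$ at $u=-1$. Maximizing each term separately shows that the second bracket, multiplied by $e^{1-d}$, is at most $9/e^2+4/(5e)+1/4<2$. This proves (8).

Set $A_i:=A(ih)$ for $0\le i<K$, set $A_K:=0$, and define $w_m:=e^hA_{m-1}-A_m$. Since $A'\le2\omega\sqrt W\le A$, these weights are nonnegative. They telescope:
$$\sum_{m>i}w_me^{-hm}=A_ie^{-hi}.$$
Let $L:=Kh=\pi/\omega$. Using $\sum_{i<K}\sin^2(\pi i/K)=K/2$ and $L\ge2$, we get
$$\Sigma:=\sum_mw_m=2\omega^2+(e^h-1)K\big(\tfrac12+2\omega^2\big)\le\tfrac L2e^h(1+6\omega^2).$$
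Summing the second and third hypotheses with the weights $w_m$ gives
$$\sum_ia_{i,i+1}A_i\le R'\Sigma,\qquad\sum_i\sum_{l\ge i+2}a_{il}A_ie^{h(l-i)}\le F'\Sigma.$$

Finally, sum the first hypothesis with the weights $\int_{(m-1)h}^{mh}W(u-\frac12)\,du$. Their total is $L/2$, because $W$ has period $L$. By (8),
$$\frac{\gamma L}2\le\sum_{i<l}a_{il}\int_{ih}^{lh}W(u-\tfrac12)\,du\le(2hR'+F'/e)\,\Sigma.$$
The lemma follows from $e^{-h}/(1+6\omega^2)\ge1-h-6\omega^2$. ∎

To finish the proposition, assume $\Delta>0$, and take $\omega:=\sqrt{\Delta/18}$ and $h:=\pi/(\omega K)$. If $h>1$, then $K\Delta^{3/2}<14$, and the claim follows from $\rho_K(F)\ge1$.

Suppose $h\le1$. The quantity $a_{il}e^{h(l-m)}$ is $p_m$ times an expected number of pulls at level $i$. For $i<m$, these pulls occur no later than $\tau_m$. Hence (5), (7), and (L2) verify the hypotheses of Lemma 6, for small $\eta$, with
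$$R'=\frac R{1-\eta},\qquad F'=\frac F{1-\eta},\qquad\gamma=1-2\eta R'.$$
Letting $\eta\to0$ yields
$$h(2R+1)\ge\Delta-6\omega^2=2\Delta/3.\tag{9}$$
Since $R\ge1$, we conclude that $R\ge2K\Delta^{3/2}/(9\pi\sqrt{18})\ge K\Delta^{3/2}/60$. ∎

### 6.3 Proof for Theorem 1

Proposition 2 gives all the upper bounds. In (a), we use part (ii) if $\Delta=0$ and part (iii) if $0<\Delta\le1/9$. If $\Delta>1/9$, we use part (i) and $K\le27K\Delta^{3/2}$.

Proposition 3 gives the lower bounds in (a) and (b). For (c), let $\rho^*\le e$ be the value of $\rho_K$ when failures are unrestricted. The failure ratio never exceeds the slowdown, so $\rho_K(F)\le F$ for every $F>\rho^*$. Applying Proposition 3 and letting $F\downarrow\rho^*$ gives $K(1-\rho^*/e)^{3/2}\le60e$. Since $(60e)^{2/3}<30$, the claim follows. ∎

## 7. Discussion

We now turn to specific oracle quantities and to policies that must learn Gaussian arms. We use two standard facts. First, the sample mean $\bar\mu$ and sample standard deviation $\bar\sigma$ of $m\ge2$ draws from $\mathcal N(\mu,\sigma^2)$ satisfy the Chernoff bound
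$$\mathbb P\big[|\bar\mu-\mu|>d\sigma\ \text{ or }\ |\bar\sigma-\sigma|>d\sigma\big]\le4e^{-(m-1)d^2/2}.\tag{10}$$
Second,
$$|(\ln\bar\Phi)'(u)|\le1+|u|.\tag{11}$$

### 7.1 Slowdown of PIUCB and of the EI oracle

After pulling each arm twice, PIUCB pulls an arm maximizing $(\hat\mu_k-r_{t-1}^{\max})/\hat\sigma_k$. Here $\hat\mu_k$ and $\hat\sigma_k^2$ are the upper ends of the two-sided Student and $\chi^2$ confidence intervals, with error probabilities $t^{-c_1}$ and $t^{-c_2}$. We take $c_1,c_2>1$, which is the range analyzed by Kikkawa and Ohno (2024b).

**Corollary 7.** For every $K$ and $\varepsilon>0$, there are Gaussian instances and targets, with $p^*(x)$ arbitrarily small, on which PIUCB has $\mathbb E[\tau_x]\ge(K-\varepsilon)/p^*(x)$.

*Proof.* Take the Gaussian ladder with $h$ and $\eta$ fixed and $p\to0$, so that $n\to\infty$. We show that $\mathbb E[N^{\rm skip}]=o(n)$.

By a union bound over sample sizes, the expected number of rounds $t\le n$ in which some interval misses its parameter is at most $K\sum_{t\le n}(t^{1-c_1}+t^{1-c_2})=o(n)$. Consider any other round after initialization, with record $r$ of level $i\le K-2$. Since $\mu_{i+1}<0\le r$, the index of arm $i+1$ is at least
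$$(\mu_{i+1}-r)/\sigma_{i+1}\ge-\zeta',\qquad\text{where }\bar\Phi(\zeta')=(1-\eta)p_{i+1}.$$

The index of an arm $l\ge i+2$ is at most $\hat\mu_l/\hat\sigma_l$. We have $\zeta_l=O(\sqrt{\ln n})$, so (11) gives $\zeta_l-\zeta'=\Omega(1/\sqrt{\ln n})$.

Inequality (10) bounds both the estimation errors and the widths of the intervals. It shows that, with probability $1-o(1)$, both $|\hat\mu_l-\mu_l|/\sigma_l$ and $|\hat\sigma_l/\sigma_l-1|$ are $O((\ln n)^{-3/2})$ for all arms, all $t\le n$, and all sample sizes between $\ln^4n$ and $n$. For such sample sizes,
$$\hat\mu_l/\hat\sigma_l=-\zeta_l+O(1/\ln n)<-\zeta',$$
so arm $l$ is not pulled. Thus $\mathbb E[N^{\rm skip}]=O(K\ln^4n)+o(n)=o(n)$.

Since $np_K\le1/\eta$, inequality (6) gives $p_K\mathbb E[\tau_K]\ge K/(e^{hK}+2\eta K)-o(1)$. Because $p^*(x_K)\ge(1-\eta)p_K$, it suffices to choose $h$ and $\eta$ small. ∎

For EI, the quantity behind MaxSearch, the threshold is the same, but the loss below it is unbounded.

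**Corollary 8.** For EI on Gaussian instances, $\rho_K(F)\le e$ if $F\ge e$, and $\rho_K(F)=\infty$ if $(K-1)\Delta^{3/2}\ge130$.

*Proof.* The first claim follows from Proposition 2(ii). For the second, take the Gaussian ladder with $K-1$ arms used for (9). Add the arm $\sigma(Z-\zeta)$, where $\bar\Phi(\zeta)=\eta p_{K-1}$. Choose $\sigma$ so large that the EI of this arm at $x_{K-1}$ exceeds the EI of every ladder arm at $0$.

The new arm reaches any target with probability at most $\eta p_{K-1}$, so (5) still holds. Every pull of a ladder arm up to time $\tau_{K-1}$ is now a failure, so Lemma 6 applies with $R'=F'$. If $\rho_K(F)$ were finite, letting $\eta\to0$ would give $h(2F+1)\ge2\Delta/3$. This implies
$$(K-1)\Delta^{3/2}\le\tfrac32(2e+1)\pi\sqrt{18}<130,$$
a contradiction. ∎

### 7.2 A learning policy with factor $e$

Jumps require only quantiles, and Gaussian quantiles are cheap to estimate.

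> **Algorithm 2: Staged search with unknown Gaussian arms**
>
> Draw $U$ uniformly from $[0,1)$. For $j=1,2,\dots$, put $q_j:=e^{-j-U}$ and $\xi_j:=\bar\Phi^{-1}(q_j)$, and do the following.
>
> 1. Pull every arm $m_j:=1+\lceil288j^4(2j+\ln(4K))\rceil$ times.
> 2. From these samples alone, compute $\hat x_k:=\bar\mu_k+\xi_j\bar\sigma_k$.
> 3. Pull an arm maximizing $\hat x_k$ until the record is at least $\max_k\hat x_k$, but at most $\lceil6j/q_j\rceil$ times.

**Proposition 9.** There is an absolute constant $C$ such that, on every Gaussian instance and for every target with $y:=\ln(1/p^*(x))\ge2$, Algorithm 2 satisfies
$$\mathbb E[\tau_x]\le\frac{e+C/y}{p^*(x)}+CKy^5(y+\ln K).$$

*Proof.* Condition on $U$ and on the history before stage $j$. Apply (10) with $d=1/(12j^2)$. With probability at least $1-e^{-2j}$, every arm satisfies $|(\hat x_k-\mu_k)/\sigma_k-\xi_j|\le d(1+\xi_j)$. Since $0<\xi_j\le2\sqrt j$, inequality (11) then gives
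$$|\ln S_k(\hat x_k)-\ln q_j|\le d\cdot3\sqrt j\cdot4\sqrt j=1/j\qquad\text{for all }k.$$
On this event, step 3 lasts at most $e^{1/j}/q_j$ rounds in expectation. It ends without reaching its goal with probability at most $e^{-6j/e}\le e^{-2j}$. Including the complementary event, the expected length of stage $j$ is at most
$$Km_j+e^{1/j}/q_j+e^{-2j}(6j/q_j+1)\le Km_j+e^{1/j}/q_j+7.$$

Let $J$ be the least $j$ with $j+U\ge y+2/y$. Then $y/2\le J\le y+2$, and $q_je^{1/j}\le p^*(x)$ for all $j\ge J$. For such $j$, the event above implies $\hat x_k\ge x$ for the best arm for $x$. Hence the target remains unreached after stage $j\ge J$ with probability at most $2e^{-2j}$. The stages after $J$ therefore contribute $O(K\ln K)$ to $\mathbb E[\tau_x]$.

For the stages up to $J$, the computation in (2) gives $\mathbb E\sum_{j\le J}1/q_j\le e^{1+y+2/y}$. The remaining terms are
$$\sum_{j\le J}\frac{e^{1/j}-1}{q_j}=O(e^y/y),\qquad\sum_{j\le J}(Km_j+7)=O\big(Ky^5(y+\ln K)\big).$$
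Adding these bounds proves the claim. ∎

For fixed $K$ and $p^*(x)\to0$, the factor is at most $e+o(1)$, uniformly over Gaussian instances, whereas Corollary 7 gives at least $K$ for PIUCB. By Theorem 1(c) and the remark after it, no constant below $e$ works for all $K$, even when the distributions are known.

### 7.3 An oracle quantity for which few failures imply a fast search

The strictness in Definition 4 is essential. At record $r$, let $j_k$ be the least $j\ge0$ with $Q_k(2^{-j})>r$, and put
$$z_{k,t}:=2^{-j_k}\left(1+\frac{Q_k(2^{-j_k})}{1+Q_k(2^{-j_k})}\right).$$
Put $z_{k,t}:=0$ if there is no such $j$. In effect, this quantity rounds PI down to a power of two and breaks ties by the corresponding quantile.

An optimal arm attains $Q(2^{-j})$, where $j=\min_kj_k$. Each pull that is not a failure therefore increases $j$ with probability at least $2^{-j}$. Until $x$ is reached, (1) gives $j\le\lceil\log_2(1/p^*(x))\rceil$. Summing over $j$, we find that every policy on every instance satisfies
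$$\mathbb E[\tau_x]\le\frac4{p^*(x)}+\mathbb E[N(\tau_x)].$$

The constant $4$ is optimal, over all $K$, among deterministic quantities that use the history only through the record. To see this, take the two-point arms $(k,1/(2k))$ for $k\le K$. A zero-failure policy with fixed tie-breaking either stalls or is a deterministic bidding strategy on $\{1,\dots,K\}$. The bidding lower bound quoted in Section 2 then applies.

### 7.4 Relation to earlier lower bounds

The bounds of Lai and Robbins (1985) and of Nishihara et al. (2016) arise because the player does not know the distributions. In Theorem 1 the player knows them. The factor $e$ is the cost of not knowing the target, and the further loss comes entirely from the limit on failures.

Our bounds are worst-case statements, and they do not contradict asymptotic failure bounds for a fixed instance. On a fixed Gaussian instance, one arm is PI-optimal at all sufficiently high records. Our Gaussian ladders use widely separated variances, and the two-point ladder for a general oracle quantity may use values that are very close together.

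## 8. Summary

We determined what a limit on failures costs in search time. For PI on Gaussian arms, the optimal worst-case slowdown is of order $1+K(1-F/e)_+^{3/2}$, and on two-point arms no strictly monotone oracle quantity improves this order. Better confidence intervals therefore cannot give PI-based policies a worst-case guarantee better than random pulling merely by removing failures. Skipping ahead in quantiles reduces the factor from $K$ to $e$, and the rounded oracle quantity achieves the factor $4$ within the failure framework.

Two questions remain open. We have not found the exact constant in the trade-off for $0<F<e$. Our matching policy in that range also uses known distributions and an ordered instance, and we do not know the trade-off without these assumptions.
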